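\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Stochastic DCA for a large sum of polyhedral DC functions: in fixed dimension, random sampling is polynomial and cyclic sampling is not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how long stochastic DCA takes to reach an exact critical point when its $n$ subtracted components are polyhedral, each with a bounded number of pieces. In fixed dimension $d$, standard DCA needs $O(n^d)$ passes over the data, by a count of cells. Stochastic DCA combines subgradients taken at different points, so it has exponentially many states and this count does not apply. We prove that it nevertheless needs only $O(n^{d+1}\log n)$ passes in expectation, for every batch size, every convex part and arbitrary real data. If the pieces have integer coefficients bounded by $K$, then $O(n^d\log(nK))$ passes suffice, which is optimal up to the logarithm. Randomness matters: on an explicit polyhedral instance of polynomial size in $\R^4$, the same algorithm with a fixed cyclic order needs at least $2^{n/2-1}-1$ passes. We apply the upper bound to ramp-loss classification and to Hartigan's $k$-means method.
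\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the \textit{polyhedral} case of minimizing a large sum of DC (difference of convex) functions,
\begin{equation}\label{model}
\min_{x\in\R^d}\Big\{F(x):=G(x)-H(x)\Big\},\qquad
G=\frac1n\sum_{i=1}^n g_i,\quad H=\frac1n\sum_{i=1}^n h_i .
\end{equation}
Here $G$ is any lower semi-continuous proper convex function, and
\[
h_i(x)=\max_{1\le j\le m_i}\ell_{ij}(x)\qquad\text{with } \ell_{ij}\text{ affine.}
\]
Ramp-loss classification and $k$-means clustering have this form, with one component per observation. We are interested in large $n$. Implied constants may depend on $d$ and $\max_i m_i$, and on nothing else.

The DC algorithm (DCA) replaces $H$ by an affine minorant that is exact at the current point, and minimizes the resulting convex function. On polyhedral problems it reaches a \textit{critical point}, that is, a point with $\partial G(x)\cap\partial H(x)\neq\emptyset$, in finitely many steps \citep{PLT97}. In fact $O(n^d)$ steps suffice: the hyperplanes $\{\ell_{ij}=\ell_{ij'}\}$ cut $\R^d$ into $O(n^d)$ faces, and an iterate that returns to a face is critical. This is the counting argument known for Lloyd's method \citep{IKI94}.

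\citet{LLPT19}, extending \citet{LLPT17}, introduced a stochastic DCA (SDCA) for large sums. It stores one affine minorant for each $h_i$ and refreshes only $b$ randomly chosen minorants per iteration. They proved that its limit points are almost surely critical when every $h_i$ is strongly convex, which excludes polyhedral components. SDCA belongs to the same family as incremental EM \citep{NH98} and MISO \citep{Mairal15,LTAP22}. Later analyses of stochastic DC methods give asymptotic results or bounds for reaching an $\varepsilon$-critical point; see, e.g., \citet{LHPL22}, \citet{NYST25} and \citet{CJ25}.

We ask whether SDCA keeps the polynomial bound of DCA for reaching an \textit{exact} critical point. The stored pieces were active at different points, so they need not correspond to any face. The only evident bound on the number of states is $\prod_i m_i$.

To our knowledge the question has not been studied. The closest results concern $k$-means methods that move one point at a time, where the same obstacle appears. \citet{HS05} give a bound that depends on the spread of the data. \citet{MvR24} give a smoothed bound for Hartigan's method, and an exponential lower bound that uses $\Theta(n)$ clusters and a tailored sequence of moves.

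Our answer is summarized below. An \textit{epoch} is $n/b$ iterations, and $K$ bounds the coefficients when they are integers.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & (Expected) epochs to a critical point & \\
\midrule
DCA & $O(n^d)$ & classical\\
SDCA, any $b$, real data & $O(n^{d+1}\log n)$ & Theorem \ref{upper}\\
SDCA, any $b$, integer data & $O(n^{d}\log (nK))$ & Theorem \ref{upper}\\
SDCA, any $b$, worst case & $\Omega(n^d)$, with $K\le 2n$ & Theorem \ref{lower}\\
Cyclic order, $b=1$, worst case & at least $2^{n/2-1}-1$, with $d=4$ & Theorem \ref{cyclic}\\
\bottomrule
\end{tabular}
\end{center}
Thus, for polynomially bounded integer data, stale subgradients cost at most a logarithmic factor in the worst case.

The upper bounds rest on one observation: at the current iterate, the current minorant is at least as good as every minorant used earlier. This removes $G$ from the analysis. We then replace the count of faces by a count of approximate residual profiles, using the packing theorem of \citet{Haussler95}. Turning relative progress into a bound independent of the numerical data is in the spirit of \citet{Radzik92}. The cyclic example recalls the cycling of coordinate search found by \citet{Powell73}. For coordinate descent on convex quadratics, a polynomial gap between cyclic and random orders was proved by \citet{SY21}.

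Section \ref{sec:sdca} contains the three theorems, Section \ref{sec:app} the applications, and Section \ref{sec:concl} the remaining questions. The cyclic example is built in the appendix.

\section{Stochastic DCA for a large sum of polyhedral DC functions}\label{sec:sdca}

A \textit{table} $\sigma$ selects one piece $\sigma_i\in\{1,\dots,m_i\}$ of each component. Its \textit{residuals} at $x$ are
\[
r_i(\sigma,x)=h_i(x)-\ell_{i\sigma_i}(x)\ge0,\qquad R(\sigma,x)=\sum_{i=1}^n r_i(\sigma,x).
\]
List the differences $\ell_{ij}-\ell_{ij'}$ with $j<j'$ as $\delta_1,\dots,\delta_N$, where $N=\sum_i\binom{m_i}{2}\geq 1$. Let $D$ be the dimension of their linear span. Then $D\le d+1$, and $D\le d$ if the pieces are linear. We say that the data are \textit{$K$-integral}, for $K\ge1$, if all coefficients of all $\delta_\kappa$, including the constant terms, are integers in $[-K,K]$. This places no condition on $G$. Finally, put
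\[
P_k=\mathrm e\,(k+1)(64\,\mathrm e N)^k .
\]

\subsection{Stochastic DCA}

In this notation, the method of \citet{LLPT19} reads as follows.

\medskip
\noindent\textbf{SDCA for problem \eqref{model}}

\noindent\textbf{Initialization:} Take any $x^0\in\R^d$ and $s_0=\{1,\dots,n\}$.

\noindent\textbf{For} $l=0,1,\dots$
\begin{enumerate}
\item For $i\in s_l$, let $\sigma^l_i$ be a piece of $h_i$ active at $x^l$. For $i\notin s_l$, let $\sigma_i^l=\sigma_i^{l-1}$. Put $v^l=\frac1n\sum_i\nabla\ell_{i\sigma^l_i}$.
\item Let $x^{l+1}$ minimize $G(x)-\langle v^l,x\rangle$.
\item Draw a batch $s_{l+1}\subset\{1,\dots,n\}$ of size $b$.
\end{enumerate}

We assume that the subproblems have solutions. In step 1, the subgradient taken at a kink is required to be the slope of an active piece. Otherwise ties may be broken in any measurable way.

Let $\mathcal F_l$ be the history after $x^l$ is computed and before $s_l$ is drawn. We assume
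\begin{equation}\label{sampling}
\mathbb P(i\in s_l\mid\mathcal F_l)= b/n\qquad(1\le i\le n,\ l\ge1),
\end{equation}
as holds for independent uniform batches. For $l\ge1$ write
\[
R_l=R(\sigma^{l-1},x^l),\qquad \gamma_l=\sum_{i\in s_l}r_i(\sigma^{l-1},x^l)\le R_l .
\]

\begin{theorem}\label{upper}
Let $U$ be the total number of indices $l\ge1$ with $R_l>0$.
\begin{itemize}
\item[a)] If $R_l=0$, then $x^l$ is a critical point of $F$. Hence at most $U$ of the iterates $x^1,x^2,\dots$ are not critical.
\item[b)] For arbitrary real data, $\displaystyle \frac bn\,\E U\le(1+\log_2n)\,P_D$.
\item[c)] For $K$-integral data, $\displaystyle \frac bn\,\E U\le5\,P_d\,\log_2\!\big(32\,(d+1)!\,nNK^{d+1}\big)$.
\end{itemize}
\end{theorem}

If ties are broken by keeping the current piece and the current point, the sequence is constant from the first $l$ with $R_l=0$.

The proof uses four deterministic lemmas. The first compares the current table with the earlier ones.

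\begin{lemma}\label{memory}
For any choice of batches and all $1\le k\le l$,
\[
R_l+\sum_{t=k}^{l-1}\gamma_t\le R(\sigma^{k-1},x^l).
\]
\end{lemma}
\begin{proof}
Let $T^t=G-\frac1n\sum_i\ell_{i\sigma_i^t}=F+\frac1nR(\sigma^t,\cdot)$. The point $x^{t+1}$ minimizes $T^t$, so for $t\geq1$
\[
T^t(x^{t+1})\le T^t(x^t)=T^{t-1}(x^t)-\gamma_t/n .
\]
Summing over $k\le t<l$ gives
\[
T^{l-1}(x^l)+\frac1n\sum_{t=k}^{l-1}\gamma_t\le T^{k-1}(x^k)\le T^{k-1}(x^l).
\]
Subtract the finite number $F(x^l)$ and multiply by $n$.
\end{proof}

Let $\chi(u)=\max\{-2,\min\{2,u\}\}$. The \textit{profile} of $x$ at scale $\theta>0$ is
\[
\phi(x,\theta)=\big(\chi(\delta_\kappa(x)/\theta)\big)_{\kappa\le N}\in[-2,2]^N .
\]
Points with close profiles have close residuals, even when their scales differ.

\begin{lemma}\label{transfer}
Suppose that $\|\phi(x,\theta)-\phi(x',\theta')\|_1\le\frac12$ and that $r_i(\sigma,x)\le\theta$ for all $i$. Then
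\[
R(\sigma,x')/\theta'\le R(\sigma,x)/\theta+\tfrac12 .
\]
\end{lemma}
\begin{proof}
Since $\chi$ is nondecreasing,
\[
\min\{2,r_i(\sigma,x)/\theta\}=\max_j\chi\big((\ell_{ij}-\ell_{i\sigma_i})(x)/\theta\big).
\]
Since $\chi$ is odd, each term on the right is zero or, up to sign, a coordinate of $\phi(x,\theta)$ belonging to component $i$. Therefore
\[
\sum_{i}\big|\min\{2,r_i(\sigma,x')/\theta'\}-\min\{2,r_i(\sigma,x)/\theta\}\big|\le\tfrac12 .
\]
The second minimum is at most $1$, so the first is at most $3/2$. Neither truncation is active, and the claim follows.
\end{proof}

A set $\Phi\subset\R^N$ \textit{shatters} $J\subset\{1,\dots,N\}$ if there are thresholds $t_\kappa$ such that every subset of $J$ equals $\{\kappa\in J:\phi_\kappa>t_\kappa\}$ for some $\phi\in\Phi$. The \textit{pseudo-dimension} of $\Phi$ is the largest size of a shattered set.

By \citet{Haussler95} (see also \citealp[Theorem 18.4]{AB99}), for $0<\varepsilon\le1$, a subset of $[0,1]^N$ of pseudo-dimension at most $k$ is covered by at most $\mathrm e(k+1)(2\mathrm e/\varepsilon)^k$ closed balls of radius $\varepsilon$ for the norm $\frac1N\|\cdot\|_1$. Rescale and take $\varepsilon=1/(32N)$. We obtain:
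\begin{itemize}
\item[(H)] A subset of $[-2,2]^N$ of pseudo-dimension at most $k$ is covered by at most $P_k$ closed $\ell_1$-balls of radius $1/8$.
\end{itemize}
For $\Theta\subset(0,\infty)$ let $\Phi(\Theta)=\{\phi(x,\theta):x\in\R^d,\ \theta\in\Theta\}$. For $K$-integral data put $\Lambda=2(d+1)!\,K^d$.

\begin{lemma}\label{cover}
The following numbers of closed $\ell_1$-balls of radius $1/4$ suffice as covers:
\begin{itemize}
\item[a)] $P_D$ for $\Phi((0,\infty))$;
\item[b)] $P_d$ for $\Phi(\{\theta\})$, for each $\theta>0$;
\item[c)] $P_d$ for each of $\Phi((0,1/\Lambda))$ and $\Phi([8NK,\infty))$, if the data are $K$-integral.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $\Phi(\Theta)$ shatters $J$. The thresholds must lie in $[-2,2)$, so $\chi(u)>t_\kappa$ if and only if $u>t_\kappa$. Suppose also that $\sum_{\kappa\in J}\lambda_\kappa\delta_\kappa$ is a constant $\beta$ for some $\lambda\ne0$. Realize the subset $\{\lambda_\kappa>0\}$ by $(x,\theta)$ and the subset $\{\lambda_\kappa<0\}$ by $(x',\theta')$. For every $\kappa\in J$,
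\[
\lambda_\kappa\delta_\kappa(x)/\theta\ge\lambda_\kappa t_\kappa\ge\lambda_\kappa\delta_\kappa(x')/\theta',
\]
and one of the two inequalities is strict when $\lambda_\kappa\ne0$. Summing,
\begin{equation}\label{shatter}
\frac\beta\theta\ \ge\ \sum_{\kappa\in J}\lambda_\kappa t_\kappa\ \ge\ \frac\beta{\theta'}
\qquad\text{and}\qquad \frac\beta\theta\ne\frac\beta{\theta'} .
\end{equation}

a) If $|J|=D+1$, there is such a $\lambda$ with $\beta=0$, contradicting \eqref{shatter}. So the pseudo-dimension is at most $D$, and (H) applies.

b) If $|J|=d+1$, the gradients $\nabla\delta_\kappa$, $\kappa\in J$, are linearly dependent, so such a $\lambda$ exists. Now $\theta=\theta'$ contradicts \eqref{shatter}, and (H) applies with $k=d$.

c) Let $\Theta=(0,1/\Lambda)$ and $|J|=d+1$. By Cramer's rule, the dependence among the gradients can be chosen integral with $|\lambda_\kappa|\le d!\,K^d$. Then $|\sum\lambda_\kappa t_\kappa|\le\Lambda$, and $\beta$ is an integer. By \eqref{shatter}, $\beta\neq0$ and $|\sum\lambda_\kappa t_\kappa|\ge\min\{1/\theta,1/\theta'\}>\Lambda$. This is a contradiction, so (H) applies with $k=d$.

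For $\theta\ge8NK$, deleting the constant terms of the $\delta_\kappa$ changes $\phi(x,\theta)$ by at most $NK/\theta\le1/8$ in $\ell_1$. The result is the profile of $x/\theta$ at scale $1$ for the linear parts of the $\delta_\kappa$. By the proof of b), these profiles are covered by $P_d$ balls of radius $1/8$. Doubling the radii covers $\Phi([8NK,\infty))$.
\end{proof}

The last lemma limits how often a largest residual can be removed.

\begin{lemma}\label{hits}
Consider a sequence of points $x_t$ and tables $\sigma_t,\tau_t$ such that $\mu_t:=\max_ir_i(\sigma_t,x_t)>0$ and
\begin{itemize}
\item[(i)] $r_i(\tau_t,x_t)\le r_i(\sigma_t,x_t)$ for all $i$, and $R(\tau_t,x_t)\le R(\sigma_t,x_t)-\mu_t$;
\item[(ii)] $R(\sigma_{t'},x_{t'})\le R(\tau_t,x_{t'})$ whenever $t<t'$.
\end{itemize}
Then the sequence has at most $(1+\log_2n)P_D$ terms. For $K$-integral data, at most $2(1+\log_2n)P_d$ terms have $R(\sigma_t,x_t)\notin[1/\Lambda,8nNK)$.
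\end{lemma}
\begin{proof}
We choose the scale so that the total residual becomes an exact power of two:
\[
q_t=\big\lfloor\log_2\big(R(\sigma_t,x_t)/\mu_t\big)\big\rfloor,\qquad
\theta_t=2^{-q_t}R(\sigma_t,x_t).
\]
Then $0\le q_t\le\log_2n$ and $\mu_t\le\theta_t<2\mu_t$.

Suppose that $t<t'$, that $q_t=q_{t'}=q$, and that $\phi(x_t,\theta_t)$ and $\phi(x_{t'},\theta_{t'})$ lie in one ball of radius $1/4$. By (i), all residuals of $\tau_t$ at $x_t$ are at most $\theta_t$. Using (ii), Lemma \ref{transfer} and (i) in turn,
\[
2^q=\frac{R(\sigma_{t'},x_{t'})}{\theta_{t'}}
\le\frac{R(\tau_t,x_{t'})}{\theta_{t'}}
\le\frac{R(\tau_t,x_t)}{\theta_t}+\frac12
\le2^q-\frac{\mu_t}{\theta_t}+\frac12<2^q .
\]
This is impossible. So each ball contains at most $1+\log_2n$ terms, and Lemma \ref{cover} a) gives the first bound.

Moreover $R(\sigma_t,x_t)/n\le\theta_t\le R(\sigma_t,x_t)$. A term with $R(\sigma_t,x_t)\notin[1/\Lambda,8nNK)$ therefore has $\theta_t<1/\Lambda$ or $\theta_t\ge8NK$. Lemma \ref{cover} c) gives the second bound.
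\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
a) If $R_l=0$, every stored piece is active at $x^l$, so $v^{l-1}\in\partial H(x^l)$. Step 2 gives $v^{l-1}\in\partial G(x^l)$.

b) When $R_l>0$, let $i_l$ be the first index maximizing $r_i(\sigma^{l-1},x^l)$. It is $\mathcal F_l$-measurable. Call $l$ a \textit{hit} if $R_l>0$ and $i_l\in s_l$.

Along the hits, take the points $x^l$ and the tables $\sigma^{l-1},\sigma^l$. They satisfy (i) by step 1. They satisfy (ii) because Lemma \ref{memory} gives $R_{l'}\le R(\sigma^l,x^{l'})$ for $l<l'$. Hence every run has at most $(1+\log_2n)P_D$ hits. By \eqref{sampling}, the expected number of hits is $\sum_l\frac bn\mathbb P(R_l>0)=\frac bn\E U$.

c) Write $U=U'+U''$, where $U''$ counts the indices with $1/\Lambda\le R_l<8nNK$. The argument of b), with the second bound of Lemma \ref{hits}, gives
\[
\frac bn\,\E U'\le2(1+\log_2n)P_d .
\]

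For an index $l$ counted by $U''$, let $\theta$ be the power of two with $\theta/2<R_l\le\theta$. There are at most $2+\log_2(8nNK\Lambda)$ possible values of $\theta$. For each of them fix a cover from Lemma \ref{cover} b). The \textit{label} of $l$ consists of $\theta$ and the first ball of that cover containing $\phi(x^l,\theta)$. It is $\mathcal F_l$-measurable.

Fix a label, and let $C$ be the random set of indices carrying it. If $C\neq\emptyset$, let $k=\min C$. For each $l\in C$, the inequality $\gamma_l\le R_l$ and Lemmas \ref{memory} and \ref{transfer} give
\[
\sum_{t=k}^{l}\gamma_t\le R(\sigma^{k-1},x^l)\le R_k+\frac\theta2\le\frac{3\theta}2 .
\]
Thus $\sum_{l\in C}\gamma_l\le3\theta/2$ on every run. On the event $\{l\in C\}\in\mathcal F_l$, we have $\E[\gamma_l\mid\mathcal F_l]=\frac bnR_l\ge\frac bn\cdot\frac\theta2$. Taking expectations yields $\frac bn\E|C|\le3$.

Summing over the labels and adding the bound on $U'$,
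\[
\frac bn\,\E U\le P_d\big[8+2\log_2n+3\log_2(8nNK\Lambda)\big]\le5P_d\log_2(16nNK\Lambda).
\]
Substituting the value of $\Lambda$ completes the proof.
\end{proof}

If \eqref{sampling} holds only for $l$ in a fixed set $I$, the same proof bounds the number of $l\in I$ with $R_l>0$. Suppose, for example, that $b$ divides $n$ and the components are reshuffled uniformly before each epoch. Let $I$ consist of the first iteration of each epoch. Then a critical point is still reached in polynomial expected time, with an extra factor $n/b$.

\subsection{Sharpness of the exponent}

In both lower bounds we specify $G$ through its conjugate.

\begin{lemma}\label{conj}
Let $S=\max_\pi S_\pi$ be a maximum of finitely many affine functions with gradients $x_\pi$, and let $g_i=G=S^*/n$ for all $i$. Suppose that $S_\pi$ is the only piece active at $w$.
\begin{itemize}
\item[a)] If $nv^l=w$, then $x_\pi$ is the unique solution in step 2.
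\item[b)] If $H$ is differentiable at $x_\pi$ and $S_\pi$ is not active at $z=n\nabla H(x_\pi)$, then $x_\pi$ is not critical.
\end{itemize}
\end{lemma}
\begin{proof}
a) The minimizers of $S^*-\langle w,\cdot\rangle$ form the set $\partial S(w)=\{x_\pi\}$.

b) Criticality would mean $z\in\partial S^*(x_\pi)$, that is, $x_\pi\in\partial S(z)$. Then
\[
S(w)\ge S(z)+\langle x_\pi,w-z\rangle>S_\pi(z)+\langle x_\pi,w-z\rangle=S_\pi(w)=S(w),
\]
a contradiction.
\end{proof}

Such a $G$ is polyhedral with compact domain. So $F$ is bounded below, and every subproblem is a solvable linear program.

\begin{theorem}\label{lower}
For every $d\geq1$ and every multiple $n$ of $d$, there are a $2n$-integral instance with all $m_i=2$ and a starting point with the following property. For every $b$, the expected number of epochs that SDCA performs before reaching a critical point is at least $(n/d+1)^d-1$.
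\end{theorem}
\begin{proof}
Take the components $\max\{0,2x_j-2a+1\}$ for $1\le j\le d$ and $1\le a\le n/d$. Let $z\in\{0,\dots,n/d\}^d$. On the open unit cube centered at $z$, each component has a single active piece, and $n\nabla H=2z$.

Order these grid points along a snake path $z_0,\dots,z_L$, where $L=(n/d+1)^d-1$, so that each $u_t=z_{t+1}-z_t$ is a signed unit coordinate vector. Put $u_L=0$ and
\[
y_t=z_t+(\tfrac12+\epsilon)u_t,\qquad S_t(w)=\|z_t\|^2+4t\epsilon+\langle y_t,w-2z_t\rangle .
\]
For $k\ne t$ and $\Delta=z_k-z_t$,
\[
S_k(2z_k)-S_t(2z_k)=\|\Delta\|^2-(1+2\epsilon)\langle u_t,\Delta\rangle+4(k-t)\epsilon .
\]
This equals $2\epsilon$ if $k=t+1$. Otherwise $\Delta$ is an integer vector other than $0$ and $u_t$, so $\|\Delta\|^2-\langle u_t,\Delta\rangle\ge1$. Hence, for small $\epsilon\in(0,\frac12)$, $S_k$ is the only piece active at $2z_k$, for every $k$.

Define $G$ as in Lemma \ref{conj}, and start from $x^0=z_0$. This point is not critical, because $\partial S(2z_0)=\{y_0\}$. Let $t<L$. While the table consists of the pieces active at $z_t$, the iterate is $y_t$. It lies in the cube centered at $z_{t+1}$, and it is not critical by Lemma \ref{conj} b). Exactly one stored piece is inactive at $y_t$. Nothing changes until that component is sampled, which takes $n/b$ iterations on average. The table then becomes that of $z_{t+1}$. Summing over $t<L$ proves the claim.
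\end{proof}

\subsection{Cyclic sampling}

Take $b=1$, and replace step 3 by the fixed order $1,\dots,n,1,\dots,n,\dots$. No stored piece is then more than one epoch old. Even so, the polynomial bound fails.

\begin{theorem}\label{cyclic}
For every even $n\ge4$ there are an instance of \eqref{model} in $\R^4$ and a starting point with the following properties.
\begin{itemize}
\item[a)] Each $h_i$ is a maximum of at most four linear functions, and $nG$ is the conjugate of a maximum of $6n$ affine functions. All coefficients are rationals of $O(n)$ bits.
\item[b)] With the cyclic order, none of the iterates $x^l$, $1\le l\le n(2^{n/2-1}-1)$, is critical. No ties occur in computing them.
\item[c)] With random sampling and any $b$, a critical point is reached after $O(n^4\log n)$ epochs in expectation.
\end{itemize}
\end{theorem}

The components form two groups, each storing an integer in binary. Half a pass over the data adds $2$ to one of these integers. The proof is in the appendix.

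\section{Application to Ramp-Loss Classification and to $k$-means}\label{sec:app}

\subsection{Multi-class ramp loss}

Let $(a_i,y_i)\in\R^p\times\{1,\dots,Q\}$ be training data, and let $W\in\R^{p\times Q}$ have columns $W_j$. The regularized multi-class ramp loss is \eqref{model} with
\[
g_i(W)=\max_j\big\{\langle W_j,a_i\rangle+\mathbf 1_{j\ne y_i}\big\}+\lambda\|W\|,\qquad
h_i(W)=\max_j\langle W_j,a_i\rangle .
\]
Here $\lambda>0$ and $\|\cdot\|$ is any norm, such as the $\ell_{2,1}$ norm used for selecting groups of variables. The subproblem objectives are at least $\lambda\|W\|$, so they attain their minima. Also $D\le(Q-1)p$. By Theorem \ref{upper}, SDCA reaches an exact critical point in $O(n^{(Q-1)p}\log n)$ expected epochs. The bound does not depend on $\lambda$, on the norm, or on the scaling of the data.

\subsection{Hartigan's method}

Given $a_1,\dots,a_n\in\R^p$ and $k\geq2$, the cost of an assignment $\sigma\in\{1,\dots,k\}^n$ is
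\[
\mathrm{cost}(\sigma)=\min_{c_1,\dots,c_k}\sum_i\|a_i-c_{\sigma_i}\|^2 .
\]
A \textit{trial} of Hartigan's method \citep{Hartigan75} with random selection draws $i$ uniformly. It moves $a_i$ to the cluster giving the least cost, provided the cost strictly decreases. An assignment is \textit{locally optimal} if no trial can change it. The following bound needs neither a perturbation of the data nor a bound on their spread.

\begin{corollary}
For fixed $k$ and $p$, every data set and every initial assignment, the expected number of trials before local optimality is $O(n^{(k-1)(p+1)+1}\log n)$.
\end{corollary}
\begin{proof}
Use the variables $x=(c_j,t_j)_{j\le k}$ in the convex set $\Omega=\{t_j\ge\|c_j\|^2\text{ for all }j\}$, and the pieces $\ell_{ij}(x)=2\langle a_i,c_j\rangle-t_j-\|a_i\|^2$. Then $N=n\binom k2$ and $D\le(k-1)(p+1)$. Moreover
\[
\mathrm{cost}(\sigma)=\min_{x\in\Omega}\big\{R(\sigma,x)-nH(x)\big\}.
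\]
Fix a minimizer $x(\sigma)$ for each $\sigma$. For all assignments $\sigma,\tau$,
\begin{equation}\label{km}
R(\sigma,x(\sigma))-R(\tau,x(\sigma))\le\mathrm{cost}(\sigma)-\mathrm{cost}(\tau).
\end{equation}

For each $\sigma$ that is not locally optimal, designate an index. If $R(\sigma,x(\sigma))>0$, take an index of largest residual at $x(\sigma)$. Otherwise take any index that admits an improving move. The designated index is drawn with probability $1/n$. It is therefore enough to show that this happens at most $(2+\log_2n)P_D$ times in any run.

Consider such draws with $R(\sigma,x(\sigma))>0$. Let $\tau$ be $\sigma$ with the designated entry replaced by a piece active at $x(\sigma)$. Then $\mathrm{cost}(\tau)<\mathrm{cost}(\sigma)$, and the trial produces an assignment of cost at most $\mathrm{cost}(\tau)$. So all later assignments cost at most $\mathrm{cost}(\tau)$. By \eqref{km}, these triples $(x(\sigma),\sigma,\tau)$ satisfy the hypotheses of Lemma \ref{hits}. There are at most $(1+\log_2n)P_D$ of them.

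Now consider two such draws with zero residual, at $\sigma$ and later at $\sigma'$. Then $\mathrm{cost}(\sigma')<\mathrm{cost}(\sigma)$, so \eqref{km} gives $R(\sigma,x(\sigma'))>0=R(\sigma,x(\sigma))$. Hence the sign vector $(\operatorname{sign}\delta_\kappa)_\kappa$ differs at $x(\sigma)$ and $x(\sigma')$. Twice a sign vector is a profile at a small enough scale, and distinct profiles of this kind are at distance at least $2$. By Lemma \ref{cover} a), there are at most $P_D$ such draws.
\end{proof}

\section{Conclusion}\label{sec:concl}

On polyhedral problems in fixed dimension, SDCA reaches an exact critical point in polynomially many expected iterations, whatever the convex part and the batch size. For polynomially bounded integer data its worst case is $n^d$ epochs up to one logarithmic factor, as for DCA. With a fixed cyclic order, it can need exponentially many epochs in four variables.

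For arbitrary real data, our bounds $\Omega(n^d)$ and $O(n^{d+1}\log n)$ do not match. We also do not know whether a single initial shuffle is enough for a polynomial bound. The analysis requires exact subproblem solutions and polyhedral $h_i$, so it covers neither the inexact SDCA nor the logistic decomposition of \citet{LLPT19}.

\appendix
\section{Proof of Theorem \ref{cyclic}}

\noindent\textbf{The instance.}
Let $n=2m$, $M=m+1$ and $\alpha=2^{-7m}$. Coordinates and unit vectors $e_q$ of $\R^4$ are indexed modulo $4$. Write $[k]_j$ for the binary digit of $k$ of weight $2^j$. For $0\le j<m$ and $c\in\{0,1\}$ put
\[
a_{q,j,c}=e_q+M(2+c\,2^j)\,e_{q+1}.
\]
The components are indexed by $\beta\in\{0,1\}$, which we call the group, and by $0\le j<m$:
\[
h_{\beta,j}(x)=\max\big\{\langle a_{q,j,c},x\rangle:\ q\in\{\beta,\beta+2\},\ c\in\{0,1\}\big\},
\]
except that for $j=0$ only $c=\beta$ is allowed. The cyclic order is
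\[
(0,m-1),\dots,(0,0),(1,m-1),\dots,(1,0).
\]
Define $G$ as in Lemma \ref{conj}, from the $12m=6n$ affine functions
\begin{align*}
S_{q,i,\tau}(w)={}&w_q+\alpha\Big((i+1)w_{q+2}-\tfrac12(i+1)^2\Big)\\
&+\alpha^2\sum_{\nu=1}^{\tau}\Big(\frac{w_{q+3}-m}{M}-2i+\frac12-\nu2^i\Big)
-\alpha^3(-1)^\tau w_{q+1},
\end{align*}
where $q\in\mathbb Z/4$, $0\le i<m$ and $\tau\in\{0,1,2\}$. Their gradients are
\[
y_{q,i,\tau}=e_q-(-1)^\tau\alpha^3e_{q+1}+\alpha(i+1)e_{q+2}+\frac{\alpha^2\tau}{M}e_{q+3}.
\]
Part a) is now clear. Part c) follows from Theorem \ref{upper}, since $D\le4$ and $N\le6n$. It remains to prove b).

\medskip
\noindent\textbf{Comparing the pieces of $S$.}
If $w$ is the sum of the slopes in any table, its coordinates are integers between $0$ and $m+M(2m+2^m)\le2^{3m}$. The coefficients of $1,\alpha,\alpha^2,\alpha^3$ in $S_{q,i,\tau}(w)$ then lie in $\frac1{2M}\mathbb Z$ and have absolute value at most $2^{4m}$. Since $2^{4m+2}\alpha<2^{-m-1}\le\frac1{2M}$, the values of two pieces at $w$ are ordered lexicographically by these four coefficients.

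\medskip
\noindent\textbf{The invariant.}
Divide the iterations $l\ge1$ into phases $k=2,3,\dots$ of length $m$. Phase $k$ visits group $\beta=k\bmod2$ in the order $j=m-1,\dots,0$. We claim that for $2\le k\le2^m-1$, just before $(\beta,j)$ is visited in phase $k$, the stored slopes are
\begin{equation}\label{inv}
\begin{cases}
a_{k-1,\,i,\,[k-1]_i}&\text{for component }(1-\beta,i),\ 0\le i<m,\\
a_{k,\,i,\,[k]_i}&\text{for component }(\beta,i),\ i>j,\\
a_{k-2,\,i,\,[k-2]_i}&\text{for component }(\beta,i),\ i\le j.
\end{cases}
\end{equation}

Start from $x^0=e_0-\alpha e_1-\alpha e_2-\alpha^{-1}e_3$. At this point the pieces with $q=0$ are positive and those with $q=2$ are negative. The pieces with $q=1$ exceed $-1$ and those with $q=3$ are below $-1$. For $q\in\{0,1\}$, the smallest allowed $c$ is strictly best. So the initial slopes are $a_{0,i,[0]_i}$ and $a_{1,i,[1]_i}$. This is \eqref{inv} for $k=2$ and $j=m-1$.

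\medskip
\noindent\textbf{Solving the subproblem.}
Assume \eqref{inv}, and let $u=(k-2)\bmod2^{j+1}$. The sum $w$ of the stored slopes satisfies
\begin{align*}
w_k&\ge M(2m+k-1),\\
w_{k+1}&\le M(2m+k-2),\\
w_{k+2}&=j+1,\\
w_{k+3}&=m+M(2j+2+u)\le M(2m+k-1)-1 .
\end{align*}
We maximize $S_{q,i,\tau}(w)$ lexicographically. The coordinate $w_k$ is strictly largest, which forces $q=k$. The coefficient of $\alpha$ is then $\frac12(j+1)^2-\frac12(i-j)^2$, which forces $i=j$. The coefficient of $\alpha^2$ is then
\[
\sum_{\nu=1}^\tau\big(u+\tfrac52-\nu2^j\big).
\]
Its summands are nonzero and decrease with $\nu$. They are positive exactly when $\nu2^j\le u+2$. So the unique best value is
\[
\tau=\min\big\{2,\lfloor(u+2)/2^j\rfloor\big\}.
\]
By Lemma \ref{conj} a), the current iterate is $y=y_{k,j,\tau}$.

If $j=0$, then $\tau=2$. If $j\ge1$, then $u+2<3\cdot2^j$, so $\tau=\lfloor(u+2)/2^j\rfloor$. Since $u+2\equiv k\pmod{2^{j+1}}$, we get
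\begin{equation}\label{digit}
\tau\bmod2=[k]_j\qquad(j\ge1).
\end{equation}

\medskip
\noindent\textbf{Updating the table.}
For every $i$ and $c$,
\begin{align*}
\langle a_{k,i,c},y\rangle&=1-(-1)^\tau\alpha^3M(2+c2^i)>\tfrac12,\\
\langle a_{k+2,i,c},y\rangle&=\alpha(j+1)+\alpha^2\tau(2+c2^i)<\tfrac12,\\
\langle a_{k-1,i,c},y\rangle&=\alpha^2\tau/M+M(2+c2^i)>1,\\
\langle a_{k+1,i,c},y\rangle&=-(-1)^\tau\alpha^3+\alpha(j+1)M(2+c2^i)<1 .
\end{align*}
Hence every component has a unique active piece at $y$. In group $1-\beta$ it has $q=k-1$ and the largest allowed $c$. In group $\beta$ it has $q=k$, with $c=\tau\bmod2$ for $i\ge1$ and $c=\beta=[k]_0$ for $i=0$.

By \eqref{digit}, the visited component $(\beta,j)$ therefore receives the slope $a_{k,j,[k]_j}$. This gives \eqref{inv} for $(k,j-1)$ if $j\ge1$, and for $(k+1,m-1)$ if $j=0$. The invariant follows by induction.

\medskip
\noindent\textbf{The iterates are not critical.}
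By the previous step, $H$ is differentiable at $y$. The vector $z=n\nabla H(y)$ is the sum of the slopes in a table, and it has $z_{k+2}=0$ and $z_{k+3}=m$. Compare $S_{k,j,\tau}(z)$ with $S_{k,0,0}(z)$. Their leading coefficients agree.

If $j\ge1$, the coefficients of $\alpha$ are $-\frac12(j+1)^2$ and $-\frac12$. If $j=0$, those also agree, and since $\tau=2$ the coefficients of $\alpha^2$ are $-2$ and $0$. In both cases $S_{k,j,\tau}(z)<S_{k,0,0}(z)$, so $y$ is not critical by Lemma \ref{conj} b).

The phases $k=2,\dots,2^m-1$ contain $m(2^m-2)=n(2^{n/2-1}-1)$ iterations, which proves b). \qed

\end{document}
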